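\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Sl}{\mathbb{S}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\bth}{\bar\theta}
\DeclareMathOperator{\cm}{cm}
\DeclareMathOperator{\Var}{Var}

\title{Local maximizers of the cosine measure that nearly tie
with the orthogonal positive bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $n+1\le s\le 2n$, the set of $s$ unit vectors in $\R^n$ with the largest
cosine measure is conjectured to be a union of mutually orthogonal regular
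simplices of nearly equal dimensions. We show that sets with a different
structure almost tie with it. Whenever $(3n+3)/2\le s\le 2n-3$, we construct
a positive spanning set at distance at least $3/7$ from the conjectured
optimum whose value of $\cm^{-2}$ exceeds the conjectured value $5n-2s$ by
less than $3/(2(2n-s))$. If $2n-s$ is large, the set can be chosen to be a
strict local maximizer. For $n+C\le s\le 2n-C$, where $C$ is an absolute
constant, we also construct positive bases that are strict local maximizers
and need a non-zero critical vector. Finally, we prove the conjecture, for
all $n$ and $s$, among sets whose polar is combinatorially a product of
simplices. The unrestricted conjecture is neither proved nor disproved.
\end{abstract}

\noindent\textbf{Keywords} Positive basis $\cdot$ Positive spanning set
$\cdot$ Cosine measure $\cdot$ Sphere covering $\cdot$ Local optimality

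\section{Introduction}\label{sec:intro}

A finite set positively spans $\R^n$ if its non-negative combinations fill
the space, and it is a positive basis if no proper subset does so. Davis
\cite{Davis} showed that the size $s$ of a positive basis satisfies
$n+1\le s\le 2n$. Romanowicz \cite{Rom} showed that every positive basis is
assembled from $s-n$ minimal positive bases of complementary subspaces,
translated by so-called critical vectors. In derivative-free optimization,
positive spanning sets supply the poll directions of direct search, and the
convergence guarantees improve with their \emph{cosine measure}
\cite{CSV,KLT}. This quantity is the cosine of the covering radius of the
directions on the unit sphere.

The best positive bases of sizes $n+1$ and $2n$ are described in \cite{Nae}.
Hare, Jarry-Bolduc and Planiden \cite{HJP} studied the sizes in between.
Among orthogonal unions of minimal positive bases, they showed that the best
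consists of regular simplices of nearly equal dimensions. We denote it by
$\D^*_{n,s}$. They conjectured that it remains optimal over the class
$\Omega$ of positive bases with zero critical vectors, and even over all
positive bases. In the language of sphere coverings, B\"or\"oczky and
Wintsche \cite{BW} had conjectured that the same set is optimal among all
sets of $s$ unit vectors, and had proved this for $s=n+2$. Ivanov \cite{Iva}
recently settled the case $s=2n$, which was known for $n\le4$ (see
\cite{DLMZ}). His bounds for other sizes do not reach the conjectured value.

The conjectured value of $\cm^{-2}$ is an integer, and every other orthogonal
union of regular simplices misses it by at least $2$. One might therefore
expect $\D^*_{n,s}$ to win by a clear margin. Our main result is that it does
not. For $(3n+3)/2\le s\le2n-3$, we exhibit a positive spanning set, far from
$\D^*_{n,s}$, that misses this integer by less than $3/(2(2n-s))$. When $s/n$
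tends to a limit in $(3/2,2)$, the two cosine measures agree up to a factor
$1-O(n^{-2})$, and there are at least $2^{c\sqrt n}$ non-congruent strict
local maximizers that miss the integer by less than $1/2$. Here $c>0$ depends
on the limit. These sets are not positive bases. A variant of the
construction gives positive bases outside $\Omega$ that are strict local
maximizers, for all but a bounded number of sizes in each dimension. Thus
local optimality does not force the critical vectors to vanish.

We complement these results by proving that $\D^*_{n,s}$ is the unique optimum
among all sets whose polar is combinatorially a product of simplices. This
open class contains $\Omega$.

The construction cuts a product of simplices by a hyperplane that meets edges
only near their midpoints, in the way that a regular hexagon is cut from a
cube. The proofs average over the vertices of the polar, as do those of Ball
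and Prodromou \cite{BP} and Ivanov \cite{Iva}. Our test for local optimality
is a form of the standard second-order sufficient condition, similar to
prestress stability in rigidity theory \cite{CW}.

Section \ref{sec:prel} fixes the notation and develops this test. Section
\ref{sec:main} treats products of simplices, then their sections, and then
derives the main theorems. Section \ref{sec:conc} discusses what remains open.

\section{Preliminaries}\label{sec:prel}

Throughout, $\D=\{d_1,\dots,d_s\}$ is a set of unit vectors that positively
spans $\R^n$, and $k=s-n$. Two sets are \emph{congruent} if an orthogonal map
carries one to the other. The \emph{distance} between two sets of size $s$ is
the least value of $\max_i\|Od_i-d'_i\|$ over orthogonal maps $O$ and
orderings of the second set.

\begin{definition}[Cosine measure and polar]
We set
\[
\cm(\D)=\min_{\|u\|=1}\max_i d_i^\top u,\qquad
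P(\D)=\{x: d_i^\top x\le1\text{ for all }i\},\qquad
\rho(\D)=\cm(\D)^{-2}.
\]
The set $\D$ is a \emph{strict local maximizer} if every sufficiently close
set of $s$ unit vectors is congruent to $\D$ or has a smaller cosine measure.
\end{definition}

The ray through a unit vector $u$ leaves $P(\D)$ at distance
$1/\max_i d_i^\top u$. Hence
\[
\rho(\D)=\max\{\|v\|^2: v\text{ is a vertex of }P(\D)\}.
\]
The \emph{orthogonal sum} of two sets is their union after they are placed in
orthogonal complementary subspaces. Its polar is the product of the polars, so
$\rho$ is additive. Let $\mathring\D_m$ be the regular simplex of $m+1$ unit
vectors in $\R^m$. Its polar has vertices $-md_i$, so
$\rho(\mathring\D_m)=m^2$.

\begin{definition}[The conjectured optimum and the set $\Omega$ \cite{HJP}]
For $1\le k\le n$, let $b(n,k)$ be the minimum of $\sum_{j=1}^k m_j^2$ over
positive integers with sum $n$. It is attained exactly when the $m_j$ differ
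by at most one, and $\D^*_{n,s}$ is the orthogonal sum of the corresponding
sets $\mathring\D_{m_j}$. A positive basis is in $\Omega$ if it is a union of
minimal positive bases of subspaces whose direct sum is $\R^n$.
\end{definition}

For $3n/2\le s\le2n$, the set $\D^*_{n,s}$ consists of $2n-s$ triangles and
$2s-3n$ antipodal pairs, and $b(n,k)=5n-2s$.

We now prepare the test for local optimality. Suppose that all vertices of
$P(\D)$ have the same norm, and that exactly $n$ constraints are active at
each of them. Every vertex has a unique expansion $v=\sum_i\beta_i(v)d_i$ in
its active vectors. Let $\E$ denote the average over the vertices, and put
$w_i=\E\beta_i$. Such a set $\D$ is \emph{stationary} if
\begin{equation}\label{eq:stat}
\E v=0,\qquad w_i>0,\qquad \E[\beta_iv]=w_id_i\quad(1\le i\le s).
\end{equation}

A \emph{variation} is a family of vectors $\dot d_i\perp d_i$. It is
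\emph{trivial} if $\dot d_i=Kd_i$ for a skew-symmetric matrix $K$. At a vertex
$v$, put $U=\sum_i\beta_i(v)\dot d_i$, and define $\dot v$ by
$d_i^\top\dot v=-\dot d_i^\top v$ for all active $i$.

\begin{definition}[Firm set]
Let $\D$ be stationary. A variation $\dot d$ and a vector $c\in\R^n$ form a
\emph{neutral pair} if $(U+c)^\top v=0$ at every vertex. The set $\D$ is
\emph{firm} if
\begin{equation}\label{eq:Q}
Q=\sum_iw_i\|\dot d_i\|^2-\E\|U+c\|^2+\E\|U+c-\dot v\|^2
\end{equation}
is positive for every neutral pair whose variation is non-trivial.
\end{definition}

The vector $c$ is included so that firmness passes to orthogonal sums. For any
matrix $T$, expanding the squares and using \eqref{eq:stat} gives
\begin{equation}\label{eq:drop}
\sum_iw_i\|\dot d_i\|^2-\E\|U+c\|^2
=\sum_iw_i\|\dot d_i-Td_i\|^2-\E\|U+c-Tv\|^2 .
\end{equation}
Adding a trivial variation adds $Kv$ to both $U$ and $\dot v$. By
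\eqref{eq:drop}, this changes neither neutrality nor $Q$. A neutral pair with a
trivial variation has $c=0$ and $Q=0$.

\begin{lemma}[Second-order test]\label{lem:test}
A firm set is a strict local maximizer.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of sets $\D'\to\D$, not congruent to $\D$, with
$\rho(\D')\le\rho(\D)$. Apply an orthogonal map to each $\D'$ so as to minimize
$\varepsilon^2=\sum_i\|p_i\|^2$, where $p_i=d_i'-d_i$. Along a subsequence,
$p/\varepsilon$ converges to a variation $\dot d$. It has norm one and, by
minimality, is orthogonal to all trivial variations. So it is non-trivial.

Each vertex $v$ moves to a vertex $v'$ of $P(\D')$ with the same active set.
For active $i$ we have $d_i^\top(v'-v)=-p_i^\top v'$. Hence
$(v'-v)/\varepsilon\to\dot v$ and, with $U_p=\sum_i\beta_ip_i$,
\[
0\ge\|v'\|^2-\|v\|^2=-2U_p^\top v-2U_p^\top(v'-v)+\|v'-v\|^2 .
\]
Dividing by $\varepsilon$ gives $U^\top v\ge0$ in the limit. Since
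$\E[U^\top v]=\sum_iw_i\dot d_i^\top d_i=0$, the pair $(\dot d,0)$ is neutral.
Moreover, $-2\E[U_p^\top v]=\sum_iw_i\|p_i\|^2$, because $d_i$ and $d_i'$ are
unit vectors. Averaging the displayed inequality and dividing by
$\varepsilon^2$ now gives $Q\le0$, a contradiction.
\end{proof}

\begin{lemma}[Simplices and orthogonal sums]\label{lem:sum}
Every $\mathring\D_m$ is firm, and an orthogonal sum of firm sets is firm.
\end{lemma}

\begin{proof}
For $\mathring\D_m$, all active multipliers equal $m$, and \eqref{eq:stat}
holds with $w_i=m^2/(m+1)$. Up to a trivial variation, $\dot d_i=Td_i+h$ with
$T$ symmetric. Then $U=Tv+m^2h$ and $\dot v=-Tv-(h^\top v)v$. The condition
$\dot d_i\perp d_i$ says that $v^\top Tv=mh^\top v$ at every vertex, so
neutrality gives $m^2h+c=-mh$. By \eqref{eq:drop},
\[
Q=\E\|2Tv-mh+(h^\top v)v\|^2 .
\]
If $Q=0$, taking inner products with $v$ gives $(m^2+m)h^\top v=0$ at every
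vertex. Thus $h=0$, and then $T=0$.

Now consider the sum of two firm sets. Its vertices are pairs $(v_1,v_2)$ with
independent components, and it is stationary. Split each $\dot d_i$ into its
component in the subspace containing $d_i$ and its component $\dot d_i^\times$
in the other subspace. Accordingly,
\[
U=\bigl(U_1(v_1)+Y_2(v_2),\;U_2(v_2)+Y_1(v_1)\bigr).
\]
Let the pair be neutral, with $c=(c_1,c_2)$. Averaging over $v_2$ gives
$(U_1+c_1+\E Y_2)^\top v_1=0$. This is a neutral pair for the first summand,
with some value $Q_1\ge0$. Similarly we obtain $Q_2\ge0$. What remains of the
neutrality condition is
\[
(Y_2-\E Y_2)^\top v_1+(Y_1-\E Y_1)^\top v_2=0 .
\]
The vertices span the two subspaces, so $Y_1-\E Y_1=Av_1$ and
$Y_2-\E Y_2=-A^\top v_2$ for some matrix $A$. After subtracting a trivial
variation, we may assume that $A=0$.

The components $\dot d_i^\times$ contribute a vector $Z=(Z_1,Z_2)$ to $\dot v$.
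For fixed $v_1$, the vector $Z_1$ is linear in $v_2$ and so has mean zero. The
symmetric statement holds for $Z_2$. Therefore
\[
Q=Q_1+Q_2+\sum_iw_i\|\dot d_i^\times\|^2+\E\|Z\|^2,
\]
which vanishes only for a trivial variation.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Products of simplices}

We begin with a class in which the conjecture holds. The polar of a positive
basis in $\Omega$ is a linear image of a product of simplices. The next theorem
only requires the polar to have the face lattice of such a product.

\begin{theorem}[Optimality among combinatorial products]\label{thm:product}
Suppose that $P(\D)$ is combinatorially equivalent to a product of simplices of
positive dimensions $m_1,\dots,m_k$. Then $\rho(\D)\ge\sum_jm_j^2$, with
equality if and only if $\D$ is an orthogonal sum of the sets
$\mathring\D_{m_j}$. In particular, up to congruence, $\D^*_{n,s}$ is the only
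optimal set in this class, and the only optimal positive basis over $\Omega$.
\end{theorem}

\begin{proof}
Distinct unit vectors define distinct facets. Hence $\D$ splits into classes
$I_j$ of size $m_j+1$, and each choice $\xi\in I_1\times\dots\times I_k$ gives a
vertex $v(\xi)$ at which all vectors except $\xi_1,\dots,\xi_k$ are active.

In this proof, let the $\xi_j$ be independent with laws $\pi_j$, and let $\E$
be the corresponding expectation. The continuous map
$(\pi_1,\dots,\pi_k)\mapsto\E v$ sends each face of a product of simplices into
the corresponding face of $P(\D)$. Identify the two polytopes through their
barycentric subdivisions. The straight-line homotopy from this map to the
identity keeps the boundary in the boundary, so the map has degree one and is
onto. We may thus choose the laws so that $\E v=0$. Every $d\in\D$ is then
selected with positive probability, since otherwise $d^\top\E v=1$.

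From $\sum_{d\in I_j}d^\top v=m_j+\xi_j^\top v$ we get
$\E[\xi_j^\top v]=-m_j$. Put $X=-\sum_jm_j(\xi_j-\E\xi_j)$. Then
$\E[X^\top v]=\sum_jm_j^2$, and independence gives
$\E\|X\|^2=\sum_jm_j^2(1-\|\E\xi_j\|^2)$. Consequently,
\[
\rho(\D)\ge\E\|v\|^2=\E\|v-X\|^2+\sum_jm_j^2\bigl(1+\|\E\xi_j\|^2\bigr)
\ge\sum_jm_j^2 .
\]
If equality holds, then $\E\xi_j=0$ and $v(\xi)=-\sum_jm_j\xi_j$ for all $\xi$.
Fix $d\in I_j$ and $\xi_j\ne d$, so that $d^\top v(\xi)=1$. Varying $\xi_l$ for
$l\ne j$ shows that $d^\top\xi_l$ is constant, and hence zero. It follows that
$d^\top\xi_j=-1/m_j$. So the classes are orthogonal regular simplices. The
converse follows from the additivity of $\rho$.
\end{proof}

\subsection{Sections of products of simplices}

Let $m\in\{2,3\}$ and $L\ge5$. Let $e,e'$, together with $e''$ if $m=3$, be an
orthonormal basis of $\R^m$. We write $x\in(\R^m)^L$ in blocks
$x_1,\dots,x_L$, and denote by $\iota_j$ the inclusion of the $j$th block. Put
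$\ee=(e,\dots,e)$ and $H=\ee^\perp$, and let $\Pi$ be the orthogonal projection
onto $H$. With $\lambda=\sqrt{L/(L-1)}$, the unit vectors
$\omega_j=\lambda\Pi\iota_je$ form a regular simplex.

\begin{definition}[Sliced set]
Let $0<\gamma<1$. Let $\alpha=1$ if $m=2$, and $0<\alpha<1$ if $m=3$. Let
$a_1,\dots,a_{m+1}\in\R^m$ be the vectors
\[
\lambda\gamma e\pm\sqrt{1-\gamma^2}\,e',\qquad
-\lambda\alpha e\pm\sqrt{1-\alpha^2}\,e'',
\]
where the last pair is the single vector $-\lambda e$ if $m=2$. The
\emph{sliced set} $\Sl_{m,L}(\alpha,\gamma)$ consists of the vectors
$d_{ji}=\Pi\iota_ja_i$.
\end{definition}

These are $(m+1)L$ unit vectors, and they positively span the space $H$ of
dimension $mL-1$. Their polar is $\Delta^L\cap H$, where $\Delta$ is the
simplex $\{x:a_i^\top x\le1\text{ for all }i\}$. It is convenient to use the
equivalent parameters
\[
\theta=\frac{\gamma}{\alpha+\gamma},\qquad \bth=1-\theta,\qquad
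t=\alpha^2\theta^2=\gamma^2\bth^2 .
\]
When $m=2$ we have $t=\theta^2$, and the terms in square brackets below are to
be omitted.

\begin{lemma}[The cosine measure of a sliced set]\label{lem:value}
Let $f$ be the fractional part of $L\theta$. Then
\begin{equation}\label{eq:value}
\rho\bigl(\Sl_{m,L}(\alpha,\gamma)\bigr)
=L\Gamma-\frac{\theta\bth}{t}-f(1-f)\Bigl(\Lambda-\frac1{Lt}\Bigr),
\end{equation}
where
\[
\Gamma=\frac{\theta\bth}{t}+\frac{\bth}{\bth^2-t}
+\Bigl[\frac{\theta}{\theta^2-t}\Bigr],\qquad
\Lambda=\frac1t+\frac1{\bth^2-t}+\Bigl[\frac1{\theta^2-t}\Bigr].
\]
\end{lemma}

\begin{proof}
The vertices of $\Delta$ are
\[
-\frac{\theta}{\lambda\sqrt t}\,e\pm\frac{e'}{\sqrt{\bth^2-t}}
\qquad\text{and}\qquad
\frac{\bth}{\lambda\sqrt t}\,e\;\Bigl[\pm\frac{e''}{\sqrt{\theta^2-t}}\Bigr].
\]
We call them \emph{lower} and \emph{upper}, respectively. The affine function
$u(x)=\theta+\lambda\sqrt t\,e^\top x$ is $0$ at the lower vertices and $1$ at
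the upper ones, and $H$ is given by $\sum_ju(x_j)=L\theta$. A vertex of a
hyperplane section is either a vertex of $\Delta^L$ or a point where the
hyperplane crosses an edge. So a vertex of $\Delta^L\cap H$ has
$\lfloor L\theta\rfloor$ upper blocks, one block on a lower-to-upper edge with
$u=f$, and lower blocks elsewhere. A point of such an edge has squared norm
\[
\frac{L-1}{L}\,\frac{(u-\theta)^2}{t}+\frac{(1-u)^2}{\bth^2-t}
+\Bigl[\frac{u^2}{\theta^2-t}\Bigr].
\]
Over the $L$ blocks, the sums of $(u-\theta)^2$, $(1-u)^2$ and $u^2$ are
$L\theta\bth$, $L\bth$ and $L\theta$, each reduced by $f(1-f)$. This gives
\eqref{eq:value}.
\end{proof}

\begin{example}\label{ex:tie}
Let $m=2$, $L\equiv2\pmod 3$ and $\gamma=(2L-1)/(4L+1)$. The sliced set consists
of the $3L$ vectors
\[
-\omega_j,\qquad \gamma\omega_j\pm\sqrt{1-\gamma^2}\,\iota_je'
\qquad(1\le j\le L)
\]
in dimension $2L-1$. Here $\theta=(2L-1)/(6L)$ and $f=1/2$, so
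\begin{align*}
\rho&=\frac{(L-1)(8L^2-11L-1)}{(2L-1)^2}+\frac{L(8L-1)}{4(L+1)}\\
&=4L-5+\frac{3(8L^2-11L+8)}{4(L+1)(2L-1)^2}.
\end{align*}
The last fraction lies strictly between $0$ and $3/(2L)$. The conjectured
optimal value for this dimension and size is $5(2L-1)-6L=4L-5$. Table
\ref{tab} lists some cases.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{|r|r|r|r|r|c|}\hline
$L$&$n$&$s$&$\rho(\D^*_{n,s})$&$\rho$ of the sliced set&ratio of cosine measures\\\hline
5&9&15&15&15.236&0.99222\\
8&15&24&27&27.160&0.99705\\
11&21&33&39&39.121&0.99845\\
50&99&150&195&195.029&0.99993\\\hline
\end{tabular}
\caption{The sets of Example \ref{ex:tie} and the conjectured optimum.}\label{tab}
\end{table}

To obtain local maximizers, we tune the parameters. The reciprocals of the $m$
terms of $\Gamma$ add up to $1$. Hence $\Gamma\ge m^2$, with equality only at
\[
\theta_0=\frac{m-1}{m+1},\qquad t_0=\frac{\theta_0(1-\theta_0)}{m}.
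\]
At this point $\theta\bth/t=m$ and $\Lambda=2m(m+1)$. Fix a compact
neighbourhood of it in the parameter set, which is one-dimensional if $m=2$.
Let $\Sl_{m,L}$ be a sliced set that minimizes $\rho$ over this neighbourhood.
All asymptotic notation below refers to $L\to\infty$.

\begin{lemma}[The tuned parameters]\label{lem:tuned}
The parameters of $\Sl_{m,L}$ satisfy $(\theta,t,f)\to(\theta_0,t_0,1/2)$, and
\[
\rho(\Sl_{m,L})=Lm^2-\frac{m(m+3)}{2}+o(1).
\]
If $L\equiv2\pmod3$ is large, then $1/L<\rho(\Sl_{2,L})-(4L-5)<3/(2L)$.
\end{lemma}

\begin{proof}
There are parameters within $O(1/L)$ of $(\theta_0,t_0)$ with $f=1/2$, and for
them $\Gamma=m^2+O(L^{-2})$. So the minimum is at most
$Lm^2-m(m+3)/2+O(1/L)$. At a minimizer, \eqref{eq:value} forces
$\Gamma=m^2+O(1/L)$, and thus $(\theta,t)\to(\theta_0,t_0)$. It follows that
\[
\rho\ge Lm^2-m-2m(m+1)f(1-f)-o(1).
\]
Comparing the two bounds proves the first statement.

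For $m=2$, the upper bound comes from Example \ref{ex:tie}. For the lower
bound, put $x=\theta-1/3$. Using $f(1-f)\le1/4$ and expanding
\eqref{eq:value} gives
\[
\rho-(4L-5)\ge(81+o(1))Lx^2+(18+o(1))x+\frac{9/4+o(1)}{L}
\ge\frac{5/4-o(1)}{L}.\qedhere
\]
\end{proof}

\subsection{Local optimality of the sliced sets}

In this subsection $L$ is large and $v$ is a uniformly random vertex of
$P(\Sl_{m,L})$. Since $0<f<1$, exactly one block of $v$ is not a vertex of
$\Delta$. We call it the \emph{split block} and denote its index by $J$. Let
$\eta$ be the direction of the edge containing $v_J$, scaled so that
$e^\top\eta=1$. Exactly $mL-1$ constraints are active at $v$. The permutations
of the blocks and the sign changes of the coordinates along $e'$ and $e''$
generate a symmetry group that is transitive on the vertices. In particular,
all vertices have the same norm, and $\E v=0$.

By Lemma \ref{lem:tuned}, the $a_i$ converge to $\mathring\D_m$, and the
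vertices of $\Delta$ are $-ma_i+o(1)$. A given block is split with probability
$1/L$, and it equals any given vertex of $\Delta$ with probability
$1/(m+1)+o(1)$.

\begin{lemma}[Variance estimates]\label{lem:var}
For real functions $\varphi_1,\dots,\varphi_L$, and uniformly for $x\in H$,
\[
\Var\sum_j\varphi_j(v_j)\le2\sum_j\Var\varphi_j(v_j),\qquad
\E(x^\top v)^2=(m+o(1))\|x\|^2 .
\]
\end{lemma}

\begin{proof}
The types of the blocks (lower, upper or split) are a random arrangement of a
fixed list, and the blocks are independent given their types. Let
$\bar\varphi_j$ be the mean of $\varphi_j(v_1)$ given the type of $v_1$. The
covariance formula for sampling without replacement gives
\[
\Var\sum_j\varphi_j(v_j)=\sum_j\Var\varphi_j(v_j)
+\frac1{L-1}\Bigl(\sum_j\Var\bar\varphi_j-\Var\sum_j\bar\varphi_j\Bigr).
\]
This proves the inequality. For $\varphi_j(y)=x_j^\top y$ we have
$\sum_j\bar\varphi_j=0$, and the covariance matrix of $v_1$ tends to $m$ times
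the identity. This proves the second claim.
\end{proof}

\begin{lemma}[Multipliers]\label{lem:mult}
For large $L$, the set $\Sl_{m,L}$ is stationary, with
$w_{ji}=m^2/(m+1)+o(1)$. There are numbers $\nu,\tau',\tau''$ and $\kappa\ne0$,
independent of $v$ and $j$, such that
\begin{equation}\label{eq:mult}
v_j=\sum_i\beta_{ji}a_i+\nu e,\qquad
\tau_j:=\sum_i\beta_{ji}=\tau'+\tau''e^\top v_j-\kappa\mathbf 1_{j=J}.
\end{equation}
Moreover, $\Var\tau_j=o(1)$, and $\sum_j\tau_j$ is constant.
\end{lemma}

\begin{proof}
The first identity restates $v=\sum_{j,i}\beta_{ji}d_{ji}$, and $\nu$ is
constant by symmetry. The vectors $a_i$ active in the split block are
orthogonal to $\eta$, so $\nu=\eta^\top v_J$. In a centred regular simplex, the
midpoint of an edge is orthogonal to the edge. Hence $\nu=o(1)$. It follows
that the multipliers are bounded, and that the active ones outside the split
block equal $m+o(1)$. This gives the value of $w_{ji}$.

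Taking the inner product of the first identity with $v_j$ gives
$\tau_j=\|v_j\|^2-\nu e^\top v_j$. This depends only on the type of the block.
It tends to $m^2$ for lower and upper blocks, and to $m(m-1)/2$ for the split
block. The claims about $\tau_j$ follow, with $\kappa\to m(m+1)/2$.

It remains to show that $p_{ji}=\E[\beta_{ji}v]-w_{ji}d_{ji}$ vanishes. This
family is a variation, since $d_{ji}^\top v=1$ whenever $\beta_{ji}\ne0$. It is
also equivariant under the symmetry group. A vector fixed by the stabilizer of
$d_{ji}$ lies in the span of $d_{ji}$ and $\omega_j$. So $p$ is an
infinitesimal change of the parameters of the sliced set. The derivative of
$\rho$ along it is $-2\E[U^\top v]=-2\sum\|p_{ji}\|^2$. By Lemma
\ref{lem:tuned}, our parameters are an interior minimizer at which
\eqref{eq:value} is smooth. Hence $p=0$.
\end{proof}

The next lemma shows that a neutral pair acts separately on the blocks, apart
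from two global vectors.

\begin{lemma}[Structure of neutral pairs]\label{lem:neutral}
For large $L$, the variation in a neutral pair of $\Sl_{m,L}$ is, up to a
trivial variation, of the form
\begin{equation}\label{eq:form}
\dot d_{ji}=Td_{ji}+\frac{e^\top a_i}{L}\,g+z+\Pi\iota_jh_j,\qquad
Tx=\Pi(T_1x_1,\dots,T_Lx_L),
\end{equation}
where $g,z\in H$, $h_j\in\R^m$, and the $T_j$ are symmetric matrices.
\end{lemma}

\begin{proof}
The $a_i$ are affinely independent, and
$\iota_ja_i=d_{ji}+(e^\top a_i/L)\ee$. So every variation can be written as
$\dot d_{ji}=Td_{ji}+(e^\top a_i/L)g+z^j$, with $T:H\to H$ linear and
$g,z^j\in H$. We subtract the skew-symmetric part of $T$. By \eqref{eq:mult},
\begin{equation}\label{eq:U}
U=Tv-\nu g+\sum_j\tau_jz^j .
\end{equation}
Neutrality therefore says that $q(v)=\kappa v^\top z^J$ at every vertex, where
\[
q(x)=x^\top Tx+(c-\nu g)^\top x+\sum_j(\tau'+\tau''e^\top x_j)\,x^\top z^j .
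\]

Let $B$ be the symmetric bilinear form of the quadratic part of $q$. An
\emph{exchange} on two blocks $l,l'$ moves one of them from a lower to an upper
vertex, and the other from an upper to a lower vertex. The resulting
displacements span the subspace $H_{ll'}$ of vectors of $H$ supported on these
blocks. Two exchanges on disjoint pairs can be applied independently to a
suitable vertex without changing its split block. Taking the second difference
of $q$ gives
\[
B(H_{ll'},H_{pp'})=0\qquad\text{for distinct }l,l',p,p'.
\]

We claim that $B(x,x)$ is, on $H$, a sum of forms in single blocks. If
$y\perp e$, then $B(\iota_ly,x)=0$ whenever $x_l=0$. So this linear form depends
only on $x_l$. It remains to treat the vectors $x=(\xi_1e,\dots,\xi_Le)$ with
$\sum_l\xi_l=0$. Represent $B$ on them by a symmetric matrix. Then
$B_{lp}+B_{l'p'}=B_{lp'}+B_{l'p}$ for distinct indices. Thus
$r_l=(B_{lp}+B_{lp'}-B_{pp'})/2$ is independent of the distinct indices
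$p,p'\ne l$, and $B_{lp}=r_l+r_p$ for $l\ne p$. The form
$\sum_{l,p}(r_l+r_p)\xi_l\xi_p$ vanishes when $\sum_l\xi_l=0$. Subtracting it
leaves a diagonal form, which proves the claim.

Hence $q(x)=\sum_lq_l(x_l)$ on $H$. Let $\ell_l$ be the affine function that
agrees with $q_l$ at the vertices of $\Delta$, and write the linear part of
$\sum_l\ell_l(x_l)$ on $H$ as $\kappa x^\top z$. Among vertices with $J=j$, the
quantity $v^\top(z^j-z)$ depends only on $v_j$. Exchanges that avoid block $j$
span $\{x\in H:x_j=0\}$, so $z^j=z+\Pi\iota_jh_j$ for some $h_j$. Finally, on
$H$,
\[
\sum_j(e^\top x_j)\,x^\top z^j=\sum_j(e^\top x_j)(h_j^\top x_j).
\]
So $x^\top Tx$ is also a sum of forms in single blocks, as required.
\end{proof}

\begin{proposition}\label{prop:firm}
For $m\in\{2,3\}$ and all sufficiently large $L$, the set $\Sl_{m,L}$ is firm.
\end{proposition}

\begin{proof}
Suppose that, along a sequence $L\to\infty$, there are neutral pairs with
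non-trivial variations and $Q\le0$. Write them as in \eqref{eq:form}, put
$h=(h_1,\dots,h_L)$, and scale so that
\begin{equation}\label{eq:norm}
\sum_j\|T_j\|^2+\|h\|^2+\|g\|^2+L\|z\|^2=1 .
\end{equation}
We show that all four terms tend to zero. For random vectors, $o(1)$ is meant
in mean square.

\emph{Step 1: the vector $z$.} Substituting
$d_{ji}=\iota_ja_i-(e^\top a_i/L)\ee$ into $d_{ji}^\top\dot d_{ji}=0$ gives
\[
a_i^\top T_ja_i+h_j^\top a_i=-z_j^\top a_i+O(1/L).
\]
The vertices of $\Delta$ are $-ma_i+o(1)$, and $\|z\|^2\le1/L$. Hence
\begin{equation}\label{eq:tan}
\sum_j\sum_x\bigl(x^\top T_jx-mh_j^\top x\bigr)^2\to0,
\end{equation}
where $x$ runs over the vertices of $\Delta$. Since $\sum_j\tau_j$ is constant,
\eqref{eq:U} gives
\[
U+c=Tv+c_0+\Pi\sum_j(\tau_j-\E\tau_j)\iota_jh_j
\]
for a constant vector $c_0\in H$. The last term is $o(1)$ by Lemma
\ref{lem:mult}. Neutrality now reads
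\[
(c_0+m\Pi h)^\top v=-\sum_j\Bigl(v_j^\top T_jv_j-mh_j^\top v_j
+(\tau_j-\E\tau_j)h_j^\top v_j\Bigr).
\]
The $j$th summand is a function of $v_j$. The second moments of the summands
add up to $o(1)$, by \eqref{eq:tan}, by Lemma \ref{lem:mult}, and because each
block is split with probability $1/L$. The two parts of Lemma \ref{lem:var}
give $c_0=-m\Pi h+o(1)$. Thus
\begin{equation}\label{eq:Uc}
U+c=Tv-m\Pi h+o(1).
\end{equation}
We also have $\sum_j\|z+\Pi\iota_jh_j\|^2=L\|z\|^2+\|h\|^2+o(1)$, and the terms
of \eqref{eq:form} containing $g$ have total squared norm $O(1/L)$. By
\eqref{eq:drop} and \eqref{eq:Uc},
\[
Q=m^2L\|z\|^2+m^2\bigl(\|h\|^2-\|\Pi h\|^2\bigr)+\E\|U+c-\dot v\|^2+o(1).
\]
The three main terms are non-negative. So $L\|z\|^2\to0$ and
$U+c-\dot v=o(1)$.

\emph{Step 2: the motion of a vertex.} Put
\[
\delta=g^\top v+\sum_j(h_j^\top v_j)(e^\top v_j),\qquad
\zeta_j=-(z^\top v+h_j^\top v_j)v_j+\mathbf 1_{j=J}\,\delta\eta .
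\]
Then $\ee^\top\zeta=g^\top v$. For each active pair $(j,i)$, it follows that
\[
d_{ji}^\top\Pi\zeta=-z^\top v-h_j^\top v_j-\frac{e^\top a_i}{L}\,g^\top v .
\]
Comparison with \eqref{eq:form} shows that $\dot v=-Tv+\Pi\zeta$. Also
$(z^\top v)v=o(1)$, since $\|v\|^2=O(L)$ and $L\|z\|^2\to0$. Define
\[
G_j(x)=2T_jx-mh_j+(h_j^\top x)x,\qquad
\sigma=\frac1L\Bigl(\sum_je^\top G_j(v_j)-\delta\Bigr).
\]
By \eqref{eq:Uc}, the relation $U+c-\dot v=o(1)$ becomes
\begin{equation}\label{eq:blocks}
\sum_j\E\bigl\|G_j(v_j)-\sigma e-\mathbf 1_{j=J}\,\delta\eta\bigr\|^2\to0 .
\end{equation}

\emph{Step 3: the remaining terms.} From \eqref{eq:norm} and Lemma
\ref{lem:var} we get
\[
\Var\sigma=O(L^{-2}),\qquad \E\sigma=O(L^{-1/2}),\qquad
\E\|G_J(v_J)\|^2=O(1/L).
\]
As $\|\eta\|\ge1$, the split block in \eqref{eq:blocks} gives $\E\delta^2\to0$.
The other blocks give
\begin{equation}\label{eq:G}
\sum_j\sum_x\|G_j(x)-(\E\sigma)e\|^2\to0,
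\end{equation}
where $x$ again runs over the vertices of $\Delta$. Take inner products with
$x$, and use \eqref{eq:tan} and $\|x\|^2\to m^2$. This yields
\[
\|(m^2+m)h-(\E\sigma)\ee\|\to0,
\]
and in particular $\Pi h\to0$. By the sign symmetries,
$\E\delta=\E(e^\top v_1)^2\cdot\ee^\top h$, so $\ee^\top h\to0$ too. Hence
$\|h\|\to0$ and $L(\E\sigma)^2\to0$. Now \eqref{eq:G} gives
$\sum_j\|T_j\|^2\to0$. Finally, Lemma \ref{lem:var} gives
\[
(m+o(1))\|g\|^2=\Var(g^\top v)\le2\Var\delta+O(\|h\|^2)\to0 .
\]
This contradicts \eqref{eq:norm}.
\end{proof}

\subsection{Near ties in $\R^n$}

We now combine sliced sets with regular simplices to reach the other
dimensions and sizes.

\begin{theorem}[Near ties with the conjectured optimum]\label{thm:tie}
Let $(3n+3)/2\le s\le2n-3$. There is a positive spanning set $\D$ of $s$ unit
vectors in $\R^n$, at distance at least $3/7$ from $\D^*_{n,s}$, such that
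\[
0<\cm(\D)^{-2}-\cm(\D^*_{n,s})^{-2}<\frac{3}{2(2n-s)} .
\]
If $2n-s$ exceeds an absolute constant, then $\D$ can be chosen to be a strict
local maximizer as well.
\end{theorem}

\begin{proof}
Put $L=3\lfloor(2n-s)/3\rfloor+2$, so that $L\ge5$ and $L-2\le2n-s\le L$. The
set $\D^*_{n,s}$ contains at least $L-2$ triangles and three antipodal pairs.
These make up $3L$ vectors in dimension $2L-1$, and contribute $4L-5$ to
$\rho$. Replace them by the set of Example \ref{ex:tie}. The additivity of
$\rho$ gives the two inequalities.

In the sliced set, $3/7\le\gamma<1/2$. Two vectors of the same block have a sum
of norm $2\gamma$ or $\sqrt{2-2\gamma}$. Two vectors of different blocks have
inner product at least $-1/4$. So the only pairs in $\D$ with $\|d+d'\|<6/7$
are its $2s-3n-3$ antipodal pairs. A set at distance less than $3/7$ from
$\D^*_{n,s}$ would contain $2s-3n$ such pairs.

For large $L$, use $\Sl_{2,L}$ instead. Lemma \ref{lem:tuned} gives the same
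inequalities, and the distance argument still applies because $\gamma\to1/2$.
The resulting set is a strict local maximizer by Proposition \ref{prop:firm}
and Lemmas \ref{lem:test} and \ref{lem:sum}.
\end{proof}

\begin{corollary}[Many nearly tied local maximizers]\label{cor:many}
Let $\ell$ be a sufficiently large integer, and suppose that
$2n-s\ge6\ell^2$ and $2s-3n\ge3\ell$. Then there are at least $2^\ell$ pairwise
non-congruent strict local maximizers $\D$ of size $s$ in $\R^n$ with
\[
5n-2s<\cm(\D)^{-2}<5n-2s+\tfrac12 .
\]
\end{corollary}

\begin{proof}
Choose a multiset of $\ell$ integers $r_i\in[\ell,2\ell]$. For each $i$, replace
$3r_i$ triangles and three antipodal pairs of $\D^*_{n,s}$ by
$\Sl_{2,3r_i+2}$. The result is firm, and each replacement increases $\rho$ by a
positive amount less than $1/(2\ell)$. In the graph joining non-orthogonal
vectors, the sliced sets are the components with more than three elements. So
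different multisets give non-congruent sets, and there are
$\binom{2\ell}{\ell}\ge2^\ell$ of them.
\end{proof}

The sets above are not positive bases, since the vectors $-\omega_j$ can be
removed. Sections of products of tetrahedra do give positive bases.

\begin{theorem}[Local maximizers with non-zero critical vectors]\label{thm:pb}
There is an absolute constant $C$ with the following property. Whenever
$n+C\le s\le2n-C$, there is a positive basis $\D\notin\Omega$ of size $s$ in
$\R^n$ that is a strict local maximizer and satisfies
\[
\Bigl(1-\frac{C}{s-n}\Bigr)\cm(\D^*_{n,s})\le\cm(\D)<\cm(\D^*_{n,s}).
\]
\end{theorem}

\begin{proof}
The set $\Sl_{3,L}$ has dimension $n_0=3L-1$ and size $n_0+k_0$, where
$k_0=L+1$. For large $L$ we have $b(n_0,k_0)=9L-11$, while
$\rho(\Sl_{3,L})=9L-9+o(1)$. Fix $L$ so that $\Sl_{3,L}$ is firm and
$b(n_0,k_0)<\rho(\Sl_{3,L})\le9L$.

The vectors of $\Sl_{3,L}$ come in pairs
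\[
\gamma\omega_j\pm\sqrt{1-\gamma^2}\,\iota_je',\qquad
-\alpha\omega_j\pm\sqrt{1-\alpha^2}\,\iota_je''.
\]
In every linear dependency, the two members of a pair have equal coefficients.
So no dependency has exactly one negative coefficient, and $\Sl_{3,L}$ is a
positive basis. The four vectors of one block form a minimal dependent set. So
do the $2L$ vectors in the pairs of the first kind. These two sets overlap,
whereas distinct minimal dependent subsets of a member of $\Omega$ are
disjoint.

Take $C=5k_0+9L$. The hypotheses give $k\ge2k_0$ and $n-n_0\ge k-k_0$. Let $\D$
be the orthogonal sum of $\Sl_{3,L}$ and $\D^*_{n-n_0,\,s-4L}$. It is a positive
basis outside $\Omega$, and it is a strict local maximizer by Lemmas
\ref{lem:test} and \ref{lem:sum}. Moreover,
\[
\rho(\D)>b(n_0,k_0)+b(n-n_0,k-k_0)\ge b(n,k).
\]
For the other bound, take an optimal partition of $n$ into $k$ parts and delete
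its $k_0$ smallest parts. Their total is at most $k_0n/k$. Add it back one unit
at a time, always to a smallest remaining part. Each step increases the sum of
squares by at most $2n/(k-k_0)+1\le5n/k$. Since $b(n,k)\ge n^2/k\ge k$,
\[
\rho(\D)\le9L+b(n,k-k_0)\le9L+b(n,k)+\frac{5k_0n^2}{k^2}
\le\Bigl(1+\frac Ck\Bigr)b(n,k).\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conc}

The set $\D^*_{n,s}$ is the unique optimum among sets whose polar is
combinatorially a product of simplices (Theorem \ref{thm:product}). One
hyperplane section is enough to produce serious competitors. For
$(3n+3)/2\le s\le2n-3$, they stay at a fixed distance from $\D^*_{n,s}$, while
the gap in $\cm^{-2}$ tends to zero as $2n-s$ grows (Theorem \ref{thm:tie}). So
the B\"or\"oczky--Wintsche conjecture has no stable form in which a small gap in
$\cm^{-2}$ forces a small distance, uniformly in the dimension. Among positive
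bases with $n+C\le s\le2n-C$, there are strict local maximizers outside
$\Omega$ (Theorem \ref{thm:pb}). A proof that optimal positive bases have zero
critical vectors must therefore use more than local optimality.

None of our sets has a larger cosine measure than $\D^*_{n,s}$. We have not
settled the global conjecture, either for positive bases or for arbitrary sets.
Two questions arise from the construction. Can another section of a product
make the gap in Example \ref{ex:tie} negative? And can the gap, which tends to
$2$ for the positive bases $\Sl_{3,L}$, tend to zero along positive bases that
stay far from $\D^*_{n,s}$?

\begin{thebibliography}{99}

\bibitem{BP} K.~Ball and M.~Prodromou, \emph{A sharp combinatorial version of
Vaaler's theorem}, Bulletin of the London Mathematical Society, 41 (2009),
pp.~853--858.

\bibitem{BW} K.~B\"or\"oczky, Jr. and G.~Wintsche, \emph{Covering the sphere by
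equal spherical balls}, in Discrete and Computational Geometry, Algorithms and
Combinatorics 25, Springer, 2003, pp.~235--251.

\bibitem{CSV} A.~Conn, K.~Scheinberg, and L.~Vicente, \emph{Introduction to
Derivative-Free Optimization}, SIAM, 2009.

\bibitem{CW} R.~Connelly and W.~Whiteley, \emph{Second-order rigidity and
prestress stability for tensegrity frameworks}, SIAM Journal on Discrete
Mathematics, 9 (1996), pp.~453--491.

\bibitem{DLMZ} L.~Dalla, D.~Larman, P.~Mani-Levitska, and C.~Zong, \emph{The
blocking numbers of convex bodies}, Discrete \& Computational Geometry, 24
(2000), pp.~267--277.

\bibitem{Davis} C.~Davis, \emph{Theory of positive linear dependence}, American
Journal of Mathematics, 76 (1954), pp.~733--746.

\bibitem{HJP} W.~Hare, G.~Jarry-Bolduc, and C.~Planiden, \emph{Nicely
structured positive bases with maximal cosine measure}, arXiv:2112.08212, 2021.

\bibitem{Iva} G.~Ivanov, \emph{Zong's problem on $2d$ half-spaces containing
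the unit ball}, arXiv:2609.38394, 2026.

\bibitem{KLT} T.~Kolda, R.~Lewis, and V.~Torczon, \emph{Optimization by direct
search: New perspectives on some classical and modern methods}, SIAM Review, 45
(2003), pp.~385--482.

\bibitem{Nae} G.~N{\ae}vdal, \emph{Positive bases with maximal cosine measure},
Optimization Letters, 13 (2019), pp.~1381--1388.

\bibitem{Rom} Z.~Romanowicz, \emph{Geometric structure of positive bases in
linear spaces}, Applicationes Mathematicae, 19 (1987), pp.~557--567.

\end{thebibliography}
\end{document}
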